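# Robust Influence Maximization in Continuous Time: How Many Values per Interval?

Claude

*Autonomous unpublished manuscript*

## Abstract

When each edge parameter of a diffusion model is known only up to an interval, a seed set is judged by its worst-case ratio to the best seed set for the true parameters. For the discrete-time Independent Cascade model, He and Kempe showed that this worst case is attained at interval endpoints. They left open whether the same holds in continuous time. We show that it does not, and determine how many values from each interval must be considered instead.

For Exponential or Rayleigh delays on $n$ nodes, with rate intervals of relative width at most $q\le 1$, the worst-case answer for any fixed accuracy is $\Theta(1+q\,n^{1/4})$. This many equally spaced values per edge approximately preserve the robust ratio of every seed set, regardless of the number of edges. Conversely, there are networks (with cycles) on which every grid with asymptotically fewer values, even one tailored to the network, selects a seed that is worse than the robust optimum by an unbounded factor.

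In particular, the endpoints alone are asymptotically exact when $q=o(n^{-1/4})$, and can be off by an unbounded factor when $q=\omega(n^{-1/4})$. For intervals of arbitrary width, $O(n^{1/4}\log n)$ values per edge suffice.

## 1 Introduction

In Influence Maximization, one selects $k$ seed nodes of a social network so as to start as large a cascade as possible. Many campaigns have a deadline: an election takes place, an offer expires, or a flu season ends. The value of a seed then depends on how quickly its influence travels. Continuous-time diffusion models capture this by giving each edge a random delay, governed by a transmission rate.

### 1.1 Uncertainty about Transmission Rates

Rates are estimated from observed cascades, so at best they come with confidence intervals. In the Perturbation Interval model of He and Kempe [5, 6], an adversary picks each edge parameter from its interval. The *robust ratio* $\rho(S)$ is the smallest fraction of the optimal influence to which the adversary can hold the seed set $S$.

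The adversary has a continuum of choices. For the discrete-time Independent Cascade (DIC) model, He and Kempe [6, Lemma 1] prove that two values per edge are enough, namely the endpoints of its interval. In a footnote, they point out that the Linear Threshold model behaves in the same way, and leave the continuous-time Independent Cascade (CIC) model unresolved.

There is a reason to expect a difference. Suppose that a rival seed reaches some edge earlier than $S$ does. If the edge is very fast, both cascades cross it before the deadline; if it is very slow, neither does. An intermediate rate can separate them.

### 1.2 Modeling the Adversary's Resolution

We therefore ask a quantitative question: *how finely must the intervals be resolved?* A *grid* assigns each edge a finite set of rates from its interval, including both endpoints. Restricting the adversary to the grid gives an optimistic estimate of $\rho$. We want the smallest number of values per edge for which this estimate, and the seed set that optimizes it, can be trusted. Under the DIC model, that number is two.

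### 1.3 Our Approach and Results

Throughout, delays are Exponential or Rayleigh, and an interval $[\ell,r]$ has *relative width* at most $q$ if $r\le(1+q)\ell$. Three questions organize the paper:

1. Do the endpoints suffice under the CIC model?
2. If not, how many values per edge do?
3. Can fewer values be used if they are chosen with the network in mind?

The answer to the first question is negative already for a path on three nodes. On out-trees with wide intervals, a seed can have ratio $1-o(1)$ against all endpoint settings, while its true ratio is $O(\log n/\sqrt n)$ (Section 4.2).

For the second question, we show that $2+O(q\,n^{1/4}/\sqrt\epsilon)$ equally spaced values preserve every robust ratio to within a factor $1-\epsilon$ (Theorem 3). The proof rounds each of the adversary's rates to the grid, independently and without bias. At relative spacing $\delta$, this changes each delay distribution by only $O(\delta^2)$. The effects of different edges are orthogonal, and fewer than $n$ edges activate a node in any cascade. The total error is therefore $O(\delta^2\sqrt n)$.

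For the third question, we show that the exponent $1/4$ cannot be improved (Theorem 2). For $q\le1$, there is a network on which *every* grid with $m$ values per edge selects a seed that is worse than the robust optimum by a factor $\Omega((q^4n/m^4)^{1/9})$. In this network, two cascades traverse the same uncertain edges in opposite directions. One travel time is linear in the mean delays, and the other is strictly concave in them. A mixture of grid values can imitate an intermediate value for either cascade, but not for both.

These results are structural. As in the DIC model, a grid still contains exponentially many scenarios, and we do not claim an efficient algorithm for optimizing over them.

### 1.4 Deterministic vs. Randomized Rounding

The usual way to discretize a parameter space is to move each point to a nearby grid point and bound the change in influence. Consider a path of $n/2$ edges leading to a star with $n/2$ leaves, with the deadline at the mean travel time. By the Central Limit Theorem, increasing all rates by a factor $1+n^{-1/2}$ changes the influence of the first node by a constant factor. An argument that uses only the distance between parameter vectors thus needs relative spacing $O(n^{-1/2})$.

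Our coarser spacing is possible because the adversary sets each edge separately, so that rounding errors can be made to cancel. For $n^{-1/2}\ll q\ll n^{-1/4}$, the uncertainty can change influences substantially, yet the endpoints still capture the worst case.

## 2 Related Work

Kempe, Kleinberg and Tardos [8] formulated Influence Maximization as a discrete optimization problem. Gomez-Rodriguez and Schölkopf [4] and Du et al. [2] studied it in continuous time, and we use the shortest-path description of the process from [2]. The product formula in Lemma 1 is the survival-analysis likelihood that Gomez-Rodriguez, Balduzzi and Schölkopf [3] use to infer rates, in the variant in which the activating edges are observed.

The closest work is that of He and Kempe [6]. Their endpoint lemma rests on the linearity of influence in each activation probability. Lowalekar, Varakantham and Kumar [9] obtain a similar statement for maximum regret. Under the CIC model, influence is linear in each delay *distribution*, but a mixture of two Exponential distributions is not Exponential. Our results measure the cost of this discrepancy. We are not aware of earlier upper or lower bounds on the grid size for the CIC model.

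Perturbation bounds have been used for related purposes in discrete time. Chen et al. [1, Lemma 5] show that relative changes of $\delta$ in the probabilities change the influence by a factor of at most $(1+\delta)^n$. A bound of this form calls for spacing $O(1/n)$. Kalimeris, Kaplun and Singer [7] cover a low-dimensional parameter space using the Lipschitz constant $n|E|$.

The Cauchy–Schwarz step in Lemma 4 is the one behind the Cramér–Rao inequality. Charging only for the variables that an exploration actually reveals follows an idea of O'Donnell and Servedio [10] for monotone decision trees. We apply it to the second-order perturbation created by unbiased rounding.

## 3 Models and Problem Definition

### 3.1 Influence Diffusion Model

We are given a simple directed graph with $n\ge2$ nodes and edge set $E$, and a deadline $T>0$. Each edge $e$ has a rate $\alpha_e\ge0$ and an independent delay $\Delta_e$ with
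$$\Pr[\Delta_e>x]=\exp(-\alpha_e x^p).$$
Here, $p=1$ (Exponential) or $p=2$ (Rayleigh) is the same for all edges. Edges of rate $0$ are treated as absent.

Given a nonempty seed set $S$, let $t_v$ be the distance from $S$ to $v$ with respect to the delays. The node $v$ is *activated* if $t_v\le T$. The influence $\sigma_\alpha(S)$ is the expected number of activated nodes.

Almost surely, each activated node outside $S$ has a unique *parent edge*, the last edge on its shortest path. The *trace* of the cascade consists of the parent edges and their delays. For $e=(u,v)$, let $J_e\in\{0,1\}$ indicate whether $e$ is a parent edge, and define its *exposure* as
$$H_e=\alpha_e\cdot\big(\min(t_v,T)-t_u\big)_+^{\,p}.$$
Both quantities are determined by the trace.

**Lemma 1.** *Fix $S$ and $\alpha$, and define the exposures with respect to $\alpha$.*

1. *Multiplying each rate $\alpha_e$ by $1+\xi_e>0$ multiplies the density of the trace by $\prod_e(1+\xi_e)^{J_e}e^{-\xi_eH_e}$.*
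2. *Fix an edge $e$ and the delays of all other edges, and write $X_e=\alpha_e\Delta_e^p$. There is a threshold $c\in[0,\infty)$ such that $(J_e,H_e)=(1,X_e)$ if $X_e<c$, and $(J_e,H_e)=(0,c)$ if $X_e>c$.*

**Proof.** Up to a null set, a given trace occurs exactly when $X_e=H_e$ on its parent edges and $X_e>H_e$ on all other edges. Under the modified rates, the $X_e$ are independent and Exponential with rates $1+\xi_e$. The density of the trace is therefore $\prod_e(1+\xi_e)^{J_e}e^{-(1+\xi_e)H_e}$, which proves the first part.

For the second part, let $t'$ denote the distances in the graph without $e=(u,v)$, and set $c=\alpha_e(\min(t'_v,T)-t'_u)_+^p$. Note that $t_u=t'_u$. If $X_e<c$, then $e$ reaches $v$ before the deadline and before any other edge does, so it is the parent edge of $v$. If $X_e>c$, then $e$ changes no activation, and its exposure is $c$. ∎

### 3.2 Robust Influence Maximization on a Grid

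An *instance* consists of the graph, the deadline, a budget $k$, and an interval $I_e=[\ell_e,r_e]$ for each rate. Known rates have $\ell_e=r_e$. A *scenario* is a vector $\alpha\in\prod_eI_e$. Following [6], the robust ratio of $S$ is
$$\rho(S)=\min_{\alpha\in\prod_e I_e}\ \frac{\sigma_\alpha(S)}{\max_{|S'|\le k}\sigma_\alpha(S')}.$$

**Definition 1 (Grid).** A grid $\mathcal V$ consists of finite sets $V_e$ with $\{\ell_e,r_e\}\subseteq V_e\subseteq I_e$. Its *size* is $\max_e|V_e|$. The ratio $\rho_{\mathcal V}(S)$ is defined like $\rho(S)$, with the minimum taken over $\prod_eV_e$ only. For the grid consisting of just the endpoints, we write $\rho_{\rm end}(S)$.

Every grid satisfies $\rho(S)\le\rho_{\mathcal V}(S)$.

## 4 Upper and Lower Bounds

We begin with the limits of discretization. The following theorem is proved in Appendix A. The instance is fixed before the grid, so the grid may depend on it in any way.

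**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for both Exponential and Rayleigh delays. Let $q\in(0,1]$, $\Gamma\ge1$, $m\ge2$ and $n\ge C_0\,\Gamma^9(m/q)^4$. Then there is an instance on $n$ nodes, with $k=1$ and intervals of relative width at most $q$, such that for every grid $\mathcal V$ of size at most $m$, every node $\hat s$ maximizing $\rho_{\mathcal V}$ satisfies*
$$\rho(\hat s)\le\frac1\Gamma\,\rho_{\mathcal V}(\hat s)\qquad\text{and}\qquad\rho(\hat s)\le\frac1\Gamma\,\max_v\rho(v).$$

### 4.1 A Grid of Matching Size

By Theorem 2, even a constant-factor guarantee requires $\Omega(q\,n^{1/4})$ values per edge. We now show that this many are enough.

**Theorem 3.** *Let $\epsilon\in(0,1)$, and consider any instance with Exponential or Rayleigh delays and intervals of relative width at most $q$. There is a grid $\mathcal V$ with $2+O(q\,n^{1/4}/\sqrt\epsilon)$ equally spaced values per interval such that, for every nonempty set $S$,*
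$$(1-\epsilon)\,\rho_{\mathcal V}(S)\le\rho(S)\le\rho_{\mathcal V}(S).$$
*Moreover, if $q\le1/4$, then $\rho(S)\ge e^{-O(q^2\sqrt n)}\,\rho_{\rm end}(S)$. All hidden constants are absolute.*

The set $S$ may have more than $k$ nodes, so the theorem also applies to bicriteria solutions. Its core is the following rounding lemma.

**Lemma 4.** *There is an absolute constant $C\ge8$ with the following property. Let $\delta\le1/4$, let $\xi_e\in[-\delta,\delta]$ be independent random variables of mean zero, and set $\alpha'_e=(1+\xi_e)\alpha_e$. Then, for every nonempty $S$,*
$$\left|\ln\frac{\mathbb E_\xi[\sigma_{\alpha'}(S)]}{\sigma_\alpha(S)}\right|\le C\delta^2\sqrt n.$$

**Proof.** We interpolate between the two processes. For $s\in[0,1]$, let $P_s$ be the law under which each edge independently uses the random rate $\alpha'_e$ with probability $s$, and the rate $\alpha_e$ otherwise. The delays are independent under $P_s$. Let $Z$ be the number of activated nodes, and $f(s)=\mathbb E_s[Z]$. Then $f(0)=\sigma_\alpha(S)$ and $f(1)=\mathbb E_\xi[\sigma_{\alpha'}(S)]$.

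For $j\in\{0,1\}$ and $h\ge0$, define
$$y_e(j,h)=\mathbb E_\xi\big[(1+\xi_e)^je^{-\xi_eh}\big]-1,$$
and let $Y_e=y_e(J_e,H_e)$. The second derivative of $(1+\xi)^je^{-\xi h}$ with respect to $\xi$ is $((1+\xi)^jh^2-2jh)e^{-\xi h}$. Since $\xi_e$ has mean zero, Taylor's Theorem and Jensen's Inequality give, respectively,
$$|y_e(j,h)|\le\delta^2h(1+h)e^{h/4}\qquad\text{and}\qquad 1+y_e(j,h)\ge1-\delta\ge\tfrac34.\tag{1}$$

By the first part of Lemma 1, the density of the trace under $P_s$ relative to $P_0$ is $\prod_e(1+sY_e)$. The exposures are bounded, so we may differentiate:
$$f'(s)=\mathbb E_s\Big[Z\sum_eW_e\Big],\qquad\text{where }W_e=\frac{Y_e}{1+sY_e}.\tag{2}$$

*The $W_e$ are orthogonal.* Give each edge its own interpolation parameter $s_e\in[0,1]$. The result is still a probability distribution, so $\mathbb E_0[\prod_e(1+s_eY_e)]=1$ identically. Differentiate with respect to $s_e$ and $s_{e'}$ for two distinct edges, and then set all parameters to $s$. This yields $\mathbb E_s[W_eW_{e'}]=0$.

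*Each $W_e$ can be charged to activations along $e$.* Condition on the delays of all edges other than $e$, and let $c$ be the threshold from Lemma 1. Under $P_s$, the outcome $(J_e,H_e)=(1,x)$ has density $(1+sy_e(1,x))e^{-x}$ for $x<c$. The outcome $(0,c)$ has probability $(1+sy_e(0,c))e^{-c}$. Writing $\psi(x)=x^2(1+x)^2e^{-x/2}$, we obtain from (1) that
$$\mathbb E_s[W_e^2\mid c]\le\tfrac43\,\delta^4\Big(\psi(c)+\int_0^c\psi(x)\,dx\Big),\qquad P_s[J_e=1\mid c]\ge\tfrac34\,(1-e^{-c}).$$
Both $\psi(c)$ and its integral are $O(\min(1,c))$, while $1-e^{-c}\ge\frac12\min(1,c)$. Hence $\mathbb E_s[W_e^2]\le C^2\delta^4\,\mathbb E_s[J_e]$ for an absolute constant $C$, which we may take to be at least $8$.

Because $\sum_eJ_e\le Z$, these two facts imply that $\mathbb E_s[(\sum_eW_e)^2]\le C^2\delta^4f(s)$. Because $Z\le n$, we also have $\mathbb E_s[Z^2]\le nf(s)$. Applying the Cauchy–Schwarz Inequality to (2) gives
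$$|f'(s)|\le C\delta^2\sqrt n\cdot f(s).$$
The lemma follows by integrating $f'/f$ over $[0,1]$. ∎

**Proof of Theorem 3.** Consider any grid in which consecutive values differ by a factor of at most $1+\delta$, where $\delta\le1/4$. Fix a scenario $\alpha$ and an optimal seed set $S^*$ for it. Round each $\alpha_e$ independently to one of its two neighboring grid values, preserving its mean. The resulting vector $\alpha'$ satisfies the hypothesis of Lemma 4.

Every outcome $\alpha'$ lies on the grid, so
$$\sigma_{\alpha'}(S)\ge\rho_{\mathcal V}(S)\cdot\sigma_{\alpha'}(S^*).$$
Take expectations, and apply Lemma 4 to both $S$ and $S^*$. Since $\alpha$ was arbitrary,
$$\rho(S)\ge e^{-2C\delta^2\sqrt n}\cdot\rho_{\mathcal V}(S).\tag{3}$$
The claim about endpoints is the case $\delta=q$. For the first claim, set $\delta=\sqrt{\epsilon/(2C)}\cdot n^{-1/4}\le1/4$, and divide each interval into $\lceil q/\delta\rceil$ equal parts. ∎

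The assumption on the widths can be dropped at the cost of a logarithmic factor. In particular, intervals may start at $0$.

**Corollary 5.** *For every $\epsilon\in(0,1)$, every instance with Exponential or Rayleigh delays has a grid $\mathcal V$ of size $O(\epsilon^{-1/2}n^{1/4}\log(n/\epsilon))$ such that $\rho(S)\ge(1-\epsilon)\rho_{\mathcal V}(S)$ for all nonempty $S$.*

**Proof.** Rescale time so that $T=1$, and let $\delta=\sqrt{\epsilon/(2C)}\cdot n^{-1/4}$. Take the geometric progression with ratio $1+\delta$ that starts at $a=\epsilon/n^3$ and ends at its first term $b\ge(n/\epsilon)^7$. Let $V_e$ consist of $\ell_e$, $r_e$, and the terms that lie in $I_e$.

Given a scenario $\alpha$, obtain $\tilde\alpha$ by replacing each rate below $a$ with $\ell_e$, and each rate above $b$ with $r_e$. Couple the two scenarios by using the same delays on all other edges. In either scenario, an edge of the first kind has delay at most $1$ with probability at most $\epsilon/n^3$. An edge of the second kind has delay above $\epsilon/n^2$ with probability at most $\epsilon/n^3$.

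Thus, except with probability $2\epsilon/n$, every node reached by time $1$ in one scenario is reached by time $1+\epsilon/n$ in the other. Extending the deadline in this way is equivalent to multiplying all rates by $(1+\epsilon/n)^p$. By Lemma 1, this multiplies the density of each trace by at most $e^{2\epsilon}$. Influences are at least $1$, so $\sigma_{\tilde\alpha}=e^{\pm O(\epsilon)}\sigma_\alpha$ on all nonempty sets.

Each coordinate of $\tilde\alpha$ is either a grid value or lies between two grid values of ratio at most $1+\delta$. We can therefore round $\tilde\alpha$ as in the proof of (3), and obtain $\rho(S)\ge e^{-O(\epsilon)}\rho_{\mathcal V}(S)$. Rescaling $\epsilon$ completes the proof. ∎

### 4.2 Simple Examples

If one only wants to see the endpoints fail, much simpler networks than those of Theorem 2 suffice. Consider the path $s\to t\to z$ with Exponential delays and $T=k=1$. The first edge has rate $1/2$, and the second has rate $\alpha\in[1,10]$. Then
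$$\sigma_\alpha(s)=3-e^{-1/2}-\frac{\alpha e^{-1/2}-e^{-\alpha}/2}{\alpha-1/2},\qquad\sigma_\alpha(t)=2-e^{-\alpha}.$$
The ratio $\sigma_\alpha(s)/\sigma_\alpha(t)$ is about $0.949$ at $\alpha=1$ and $0.878$ at $\alpha=10$, but only $0.859$ at $\alpha=4$.

With wide intervals, the same effect can make a poor seed look nearly perfect.

**Proposition 6.** *For infinitely many $n$, there is an instance on an $n$-node out-tree, with Exponential delays and $k=1$, whose root $s$ has $\rho_{\rm end}(s)=1-O(1/\sqrt n)$ and $\rho(s)=O(\log n/\sqrt n)$.*

**Proof.** Let $M$ be large. By Chernoff bounds, there is an $h=\Theta(\log M)$ such that a sum of $h$ delays of rate $1$ lies in $[0.9h,1.1h]$, except with probability $M^{-2}$. Set $T=1.5h$. Call the rate $M^9$ *fast* and the rate $M^{-9}$ *slow*.

The root $s$ has fast edges to $M+h$ leaves, and a path of $h$ edges of rate $1$ to a node $t$. From $t$, there are $M$ paths of $h$ edges each, all with the interval $[M^{-9},M^9]$. The last node of each of these paths has fast edges to $M$ leaves. Thus, $n=\Theta(M^2)$.

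Consider an endpoint scenario. Except with probability $O(M^{-2})$, every slow edge takes longer than $T$, all fast edges together take less than $0.1h$, and $s$ reaches $t$ by time $1.1h$. In that event, $s$ activates everything that any node on the path to $t$ would activate. It also activates its own $M+h$ leaves, which is at least as many nodes as any remaining seed can activate. Hence $\sigma(s)\ge\sigma(v)-O(1)$ for all $v$, and $\sigma(s)=\Omega(M)$.

Now set all uncertain rates to $1$. Then $t$ has influence $\Omega(M^2)$. From $s$, reaching the end of any one of the $M$ paths takes time at least $1.8h>T$, except with probability $2M^{-2}$. So $s$ has influence $O(Mh)$. ∎

## 5 Future Work

The networks of Theorem 2 contain cycles, which allow two cascades to use the same edges in different ways. Proposition 6 shows that the endpoints can fail on acyclic networks as well, but we do not know whether such networks ever need polynomially many values per edge.

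For intervals of arbitrary width, a factor of $\log n$ separates Theorem 2 from Corollary 5. The largest possible value of $\rho_{\rm end}(S)/\rho(S)$ also remains open; it lies between $\Omega(\sqrt n/\log n)$ and $n$.

## References

[1] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. *KDD*, 2016. arXiv:1601.06551.

[2] N. Du, L. Song, M. Gomez-Rodriguez, and H. Zha. Scalable influence estimation in continuous-time diffusion networks. *NIPS*, 2013. arXiv:1311.3669.

[3] M. Gomez-Rodriguez, D. Balduzzi, and B. Schölkopf. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.

[4] M. Gomez-Rodriguez and B. Schölkopf. Influence maximization in continuous time diffusion networks. *ICML*, 2012. arXiv:1205.1682.

[5] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579, 2015.

[6] X. He and D. Kempe. Robust influence maximization. *KDD*, 2016. arXiv:1602.05240.

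[7] D. Kalimeris, G. Kaplun, and Y. Singer. Robust influence maximization for hyperparametric models. *ICML*, 2019. arXiv:1903.03746.

[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[9] M. Lowalekar, P. Varakantham, and A. Kumar. Robust influence maximization. *AAMAS*, 2016.

[10] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3), 2007.

## A Proof of Theorem 2

The network has distinguished nodes $t$ and $s_1,\dots,s_K$. Each $s_j$ loses badly to $t$ in a scenario that uses two specific interior values. A small grid misses these values for some $j$, and then rates $s_j$ above $t$.

**Parameters.** Let
$$g=\lceil4000\,\Gamma\rceil,\qquad w=q/3,\qquad K=4gm,\qquad d=\frac{w}{2K},\qquad N=\left\lceil\frac{10^8g^2}{d^4}\right\rceil,$$
$$\tau=\frac{Nd^2}{100},\qquad L=25N,\qquad F^*=(2+w)N,\qquad T=6N.$$
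Note that $10\le\tau<wN/2\le N/6$.

For $j=1,\dots,K$, define the *targets* $y_j=1+(2j-1)d$ and $y'_j=2+w-y_j$. They lie in $[1,1+w]$, and $N(y_j+y'_j)=F^*$. The intervals $(y_j-d,y_j+d)$ are pairwise disjoint, and so are the intervals $(y'_j-d,y'_j+d)$.

We describe edges by their mean delays, which are proportional to $\alpha_e^{-1/p}$. There are three kinds:

- A *unit* edge has known mean $1$.
- An *uncertain* edge has its mean in $[1,1+w]$. Since $(1+w)^2\le1+q$, its rate interval has relative width at most $q$.
- *Instant* edges have a common known mean, so small that the means of all instant edges add up to at most $\tau/(10g^2)$.

A *timer of length $\lambda$* is a path of $\lceil\lambda\rceil$ unit edges. A *star* is a center with instant edges to its leaves.

A delay of mean $x$ has variance at most $x^2$. The minimum of two independent delays of means $x$ and $1$ is a delay from the same family, with mean
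$$\phi(x)=\frac{x}{1+x}\quad(p=1),\qquad\qquad\phi(x)=\frac{x}{\sqrt{1+x^2}}\quad(p=2).$$
In both cases, on $[1,4/3]$, we have $\frac12\le\phi\le1$, $0<\phi'\le1$ and $\phi''\le-\frac17$. Hence, for $x,y$ in this range,
$$\phi(x)\le\phi(y)+\phi'(y)(x-y)-(x-y)^2/14.\tag{4}$$

**Tracks.** A *track* has nodes $u_0,\dots,u_{N+1}$ and $v_1,\dots,v_N$. For each $i=1,\dots,N$, it has

- an uncertain edge $(u_i,v_i)$, with delay $D_i$ of mean $x_i$;
- instant edges $(v_i,u_{i+1})$ and $(v_i,u_{i-1})$;
- a unit edge $(u_i,u_{i-1})$, with delay $D'_i$.

Ignoring instant edges, a step from $u_i$ to $u_{i+1}$ costs $D_i$, and a step to $u_{i-1}$ costs $\min(D_i,D'_i)$. The *forward time* from $u_1$ to $u_{N+1}$ is therefore $\sum_iD_i$. The *reverse time* from $u_N$ to $u_0$ is $\sum_i\min(D_i,D'_i)$. Their means are
$$F=\sum_ix_i\qquad\text{and}\qquad R=\sum_i\phi(x_i).$$

**The network.** There are $g$ disjoint *modules*. Each consists of the following parts:

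- Two tracks $A$ and $B$, where $u_{N+1}$ of $A$ is identified with $u_1$ of $B$.
- A *large star* with $g^2L$ leaves. A timer of length $T-F^*-\tau$ leads from $u_{N+1}$ of $B$ to its center.
- A *small star* with $gL$ leaves, whose center is $u_0$ of $A$. A timer of length $2N$ leads from $u_0$ of $B$ to this center.
- For each track, an *entry timer* of length $6N$ that ends at its node $u_N$.

There are also $20g$ disjoint *side paths*, whose purpose is to lower the ratio of $t$. Each consists of $N$ uncertain edges, then a timer of length $T-(1+w/2)N$, and finally a star with $g^2L$ leaves. In addition, there are $gL$ *extra nodes*.

The node $t$ has an instant edge to $u_1$ of $A$ in every module. Each node $s_j$ has instant edges to

- all extra nodes, and the first node of every side path;
- in every module, the node $\lceil6N-N\phi(y_j)+\tau\rceil$ edges before the end of the entry timer of $A$;
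- in every module, the node $\lceil4N-N\phi(y'_j)+\tau\rceil$ edges before the end of the entry timer of $B$.

These two lengths lie in $[5N,6N]$ and $[3N,4N]$, respectively.

Apart from the leaves of stars, each module and each side path has at most $L$ nodes, and $K+1\le L$. The total number of nodes is thus at most $22g^3L=O(\Gamma^9(m/q)^4)$. We add isolated nodes to reach exactly $n$.

**Timing.** Fix a scenario, an index $j$, and a module. Eight sums of delays are relevant: the forward and reverse times of both tracks, the two timers leading to stars, and the portions of the two entry timers used by $s_j$. The *nominal value* of a forward or reverse time is its mean. That of a timer, or a portion of one, is its length before rounding.

Call the outcome *typical* if each of these sums is within $\tau/5$ of its nominal value, and all instant edges together take at most $\tau/5$. Each sum has variance at most $6N$, and its mean is within $1\le\tau/10$ of its nominal value. By the inequalities of Chebyshev and Markov, the outcome is atypical with probability at most
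$$\frac{8\cdot600N}{\tau^2}+\frac1{2g^2}\le\frac1{g^2}.$$
We define typical outcomes for a side path in the same way, and the same bound holds.

Each route below involves at most three of the sums, so its length typically deviates from its nominal value by less than $\tau$. In a typical outcome, the following statements hold.

**(T1)** *The node $t$ activates the small star.* It does so via $u_1,v_1,u_0$ of $A$, which takes at most the forward time of $A$, up to instant edges.

**(T2)** *The node $t$ activates the large star if $F_A+F_B\le F^*$, and none of it if $F_A+F_B>F^*+2\tau$.* Indeed, the nominal arrival time is $T-\tau+(F_A+F_B-F^*)$.

**(T3)** *The node $s_j$ activates none of the large star.* Every route uses an entry timer and the timer leading to that star. Its nominal length is at least $3N+T-F^*-\tau>T+\tau$.

**(T4)** *The node $s_j$ activates the small star if $R_A\le N\phi(y_j)-2\tau$ or $R_B\le N\phi(y'_j)-2\tau$. It activates none of it if $R_A=N\phi(y_j)$ and $R_B=N\phi(y'_j)$.* There are three ways to reach the center. Entering $A$ and traversing it in reverse has nominal length $T+\tau+R_A-N\phi(y_j)$. Entering $B$, traversing it in reverse and following the timer has nominal length $T+\tau+R_B-N\phi(y'_j)$. Entering $A$ and leaving through $u_0$ of $B$ has nominal length at least $7N>T+\tau$.

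**(T5)** *The node $s_j$ activates the star of a side path if all uncertain edges on the path have mean $1$, and none of it if they all have mean $1+w$.* The nominal arrival times are $T-wN/2$ and $T+wN/2$.

**Bounds valid in all scenarios.** From now on, we measure influence in units of $L$. Call a module *open* if $F_A+F_B\le F^*+2\tau$, and let $a$ be the number of open modules. Let $Q$ be the influence of $s_j$ within the side paths, which is the same for all $j$.

By (T1), (T2) and (T3),
$$g^2/2\le\sigma(t)\le(a+2)g^2,\qquad\sigma(s_j)\le Q+2g^2\quad\text{for all }j.\tag{5}$$
For the upper bounds, note that a large star reached only in atypical outcomes contributes at most $1$, and the rest of a module contributes at most $g+1$. The cascade of any other node $v$ is confined to one module, one side path, or $v$ itself. Therefore,
$$\sigma(v)\le2g^2.\tag{6}$$

**Every $s_j$ is a poor seed.** Give the uncertain edges mean $y_j$ in all tracks $A$, mean $y'_j$ in all tracks $B$, and mean $1+w$ on the side paths. By (T2), $\sigma(t)\ge g^3/2$. By (T3), (T4) and (T5), $s_j$ reaches a star only in atypical outcomes, so
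$$\sigma(s_j)\le1+g+g\Big(1+\frac{g+g^2}{g^2}\Big)+20g\cdot2\le45g.$$
On the other hand, $\sigma(t)\ge g^2/2$ in every scenario, and no influence exceeds $22g^3$. We conclude that
$$\rho(s_j)\le\frac{90}{g^2}\quad\text{for all }j,\qquad\qquad\rho(t)\ge\frac1{44g}.\tag{7}$$

**Some $s_j$ looks good on the grid.** Fix a grid $\mathcal V$ of size at most $m$. Say that a track $A$ *sees* the index $j$ if more than half of its uncertain edges have a grid value whose mean delay lies in $(y_j-d,y_j+d)$. For a track $B$, use $y'_j$ instead.

Each edge has such a value for at most $m$ indices, so each track sees fewer than $2m$ indices. There are $2g$ tracks and $K=4gm$ indices. Hence some index $j$ is seen by no track.

Consider any scenario on the grid, and an open module. Because $N(y_j+y'_j)=F^*$, we have $F_A\le Ny_j+\tau$ or $F_B\le Ny'_j+\tau$. In the first case, sum (4) over the uncertain edges of $A$, with $y=y_j$. At least half of them have $|x_i-y_j|\ge d$, so
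$$R_A\le N\phi(y_j)+\tau-Nd^2/28\le N\phi(y_j)-2\tau.$$
In the second case, the same calculation applies to $B$ and $y'_j$.

By (T4), $s_j$ thus typically activates the small star of each open module. Counting the extra nodes as well, we get $\sigma(s_j)\ge Q+(a+1)g/2$. By (5) and (6), no node has influence above $Q+(a+2)g^2$. Since $(a+1)/(a+2)\ge1/2$, it follows that
$$\rho_{\mathcal V}(s_j)\ge\frac1{4g}.\tag{8}$$

**All other nodes look worse on the grid.** Give the uncertain edges mean $1+w$ in the modules and mean $1$ on the side paths. This scenario uses only endpoints, so it lies on the grid. No module is open, and (T5) gives $Q\ge10g^3$. By (5) and (6), every node $v\notin\{s_1,\dots,s_K\}$, including $t$, has influence at most $2g^2$. Hence $\rho_{\mathcal V}(v)\le1/(5g)$.

In view of (8), every maximizer $\hat s$ of $\rho_{\mathcal V}$ is therefore one of $s_1,\dots,s_K$, and satisfies $\rho_{\mathcal V}(\hat s)\ge1/(4g)$. By (7),
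$$\frac{\rho(\hat s)}{\rho_{\mathcal V}(\hat s)}\le\frac{360}{g}\le\frac1\Gamma\qquad\text{and}\qquad\frac{\rho(\hat s)}{\rho(t)}\le\frac{3960}{g}\le\frac1\Gamma.$$
This proves the theorem. ∎
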